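\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bX}{{\bf X}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\hg}{g_{\widehat\Theta}}

\begin{document}
\title{\bf Adaptive minimaxity of $l_1$-regularized deep neural networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fully connected deep networks of arbitrary width, fitted with a convex penalty that depends only on the $l_1$-norm of the parameters. For the tanh activation we show that the $l_1$-ball of large radius $B$ at large depth $L$ has metric entropy $B^{(1+o(1))L/(3\log_3 L)}$. We deduce that one estimator attains the minimax rates, up to a factor $n^{o(1)}$, over H\"older, analytic, Besov and piecewise smooth classes of every regularity, with no eigenvalue condition. For a ramp activation with a threshold the loss is only logarithmic, and general compositions are covered as well.
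\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) often have many more parameters than there are observations, and their complexity is controlled by a norm of the weights. Most proofs of their statistical optimality control the number of weights instead. This paper shows that the $l_1$-norm alone can do the job.

We observe a sample $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$, where $\bX_i\in[0,1]^d$ has distribution $\mP_X$ and $d$ is fixed. The target $g^*$ is a regression function or a vector of logits, bounded by a known integer $F\ge1$. A fully connected DNN with $L$ hidden layers and activation $\sigma$ is
\begin{equation}\label{eq:dnn}
g_\Theta(\bx)=\Pi_F\big(W_L\,\sigma(\cdots\sigma(W_0\bx+b_0)\cdots)+b_L\big),
\end{equation}
where $\Pi_F$ truncates to $[-F,F]$. We write $||\Theta||_1$ for the sum of the absolute values of all weights and biases.

When the size of the network is matched to the class containing $g^*$, empirical risk minimization (ERM) is minimax or nearly so for many classes (Bauer and Kohler, 2019; Suzuki, 2019; Schmidt-Hieber, 2020; Imaizumi and Fukumizu, 2022). See Liu {\em et al.} (2026) and Nagler (2026) for recent refinements. Adaptation to an unknown class can be achieved by nonconvex penalties (Ohn and Kim, 2022) or by Bayesian methods (Castillo and Egels, 2025).

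Abramovich (2023) proposed to obtain adaptation from the Lasso penalty $\lambda||\Theta||_1$ on a ReLU network. His bounds assume a restricted eigenvalue condition: the ratio $||g_{\Theta_2}-g_{\Theta_1}||_{L_2(\mP_X)}/||\Theta_2-\Theta_1||_2$ must stay away from zero when $\Theta_2-\Theta_1$ is approximately sparse. No network with a hidden layer satisfies it, since $\Theta_1=0$ and a $\Theta_2$ with one nonzero entry in $W_0$ give the same function. The question he raised therefore needs a different approach.

Existing width-free results answer it only in part. Rademacher bounds grow like the $L$-th power of the norm and give slow rates (Golowich {\em et al.}, 2020; Taheri {\em et al.}, 2021; Jiao {\em et al.}, 2023). This line of work goes back to Bartlett (1998); see also Nakhleh and Nowak (2026). Norm-regularized shallow ReLU networks are nearly minimax for variation classes and for H\"older regularity below $(d+3)/2$ (Parhi and Nowak, 2023; Yang and Zhou, 2024). Drews and Kohler (2024) use the smoothness of the sigmoid to bound the entropy of sums of narrow subnetworks. The closest result to ours is that of Zhang and Wang (2023), where weight decay approaches the minimax rates over Besov classes as the depth grows. Their architecture is also a sum of narrow subnetworks, with no connections between them.

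We allow all connections and arbitrarily large widths. We depart from Abramovich (2023) in two ways: the activation is bounded, and the penalty is a fixed power of $||\Theta||_1$. For the standard tanh activation we determine, to first order in the depth, the exponent of the metric entropy of $l_1$-balls. We then show that essentially all of this entropy can be used for approximation. The two results have the same leading constant, and this yields adaptive minimaxity up to $n^{o(1)}$ with no upper limit on the regularity.

Section \ref{sec:reg} contains the entropy and approximation theorems and defines the estimator. Regression is treated in Section \ref{sec:regression} and classification in Section \ref{sec:class}. Section \ref{sec:remarks} discusses limitations and open problems. The theorems are proved in the Appendix.

\section{$l_1$-regularized DNN learning}\label{sec:reg}
Unless stated otherwise, $\sigma=\tanh$. The logistic sigmoid is covered too, because the two kinds of networks convert into each other with $||\Theta||_1$ changed by a bounded factor. We abbreviate $||g||=||g||_{L_2(\mP_X)}$.

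Let $\cF(L,B)$ be the set of scalar functions (\ref{eq:dnn}) with $L$ hidden layers of any widths and $||\Theta||_1\le B$. Let $H(L,B,\delta)$ be the logarithm of the smallest number of sup-norm balls of radius $\delta$ that cover it. Put
$$
D(L)=\frac{L}{3\log_3L}.
$$

\begin{theorem}\label{th:entropy}
There are absolute constants $L_0$ and $C_0$ such that, for all integers $L\ge L_0$ and $Q\ge1$ and all $B\ge B(L,Q,d)$,
$$
B^{D(L)-1}\le H(L,B,1/2)\le H(L,B,B^{-Q})\le B^{\left(1+C_0\frac{\ln\ln L}{\ln L}\right)D(L+Q)}.
$$
\end{theorem}

The exponent is sublinear in the depth and does not involve $d$. It is almost unaffected by the precision as long as $Q=o(L)$.

The reason is as follows. Few neurons have large incoming weights. All the others work near the origin, where they can only form products of small signals. Creating $B^D$ independent features by such products attenuates the signal by about $B^{-3D\log_3D}$ at best, and triple products are the most economical. Each later layer recovers at most a factor $B$. Hence $3D\log_3D\approx L$.

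Theorem \ref{th:entropy} tells us how to penalize. Fix any widths $d_1,\ldots,d_L\ge n$ and, for a loss $\ell$, let
\begin{equation}\label{eq:lasso}
\widehat\Theta\in\arg\min_\Theta\left\{\frac1n\sum_{i=1}^n\ell(Y_i,g_\Theta(\bX_i))+\frac{||\Theta||_1^{\gamma}}{n}\right\},
\qquad \gamma=\left(1+\frac{2}{\sqrt{\ln L}}\right)D(L).
\end{equation}
For large $L$ the penalty is convex. It depends on neither the function class nor the noise level. Note that $\widehat\Theta$ minimizes the empirical risk over the ball $||\Theta||_1\le||\widehat\Theta||_1$. It is thus a Lasso estimator in constrained form, and the penalty only selects the radius.

We next describe the targets. Informally, $g^*(\bx)$ should be computable to accuracy $\epsilon$ by reading a few entries of a large table and doing a little arithmetic. This is a version of the cell-probe model of Yao (1981).

A {\em threshold circuit} consists of gates ${\rm sign}(\sum_i\pm u_i+c+1/2)$ with inputs $u_i=\pm1$ and integer $c$. Its size is the number of gates and wires. Parities, comparisons, quotients, and iterated sums and products of integers are computed by threshold circuits of constant depth and of size polynomial in the input length (Hesse {\em et al.}, 2002). A {\em dictionary} is a set of key--value pairs of binary strings with distinct keys. Given a key, it returns the stored value, or zeros if the key is absent.

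Fix integers $A\ge2$ and $J\ge1$ and exponents $\tau_1,\ldots,\tau_J\ge0$. For $0<\epsilon\le1/2$ put $R=(A\log_2\epsilon^{-1})^A$. Consider a function $G$ on the grid $\{0,2^{-m},\ldots,1\}^d$, where $m\le A\log_2\epsilon^{-1}$, computed by threshold circuits ${\cal C}_0,\ldots,{\cal C}_J$ of depth at most $A$ and size at most $R$ as follows.
\begin{enumerate}
\item ${\cal C}_0$ reads the binary digits of the grid point $\by$.
\item In round $j=1,\ldots,J$, the output of ${\cal C}_{j-1}$ includes at most $R$ keys. They are looked up in a dictionary with at most $R\epsilon^{-\tau_j}$ entries, whose keys and values have length at most $R$. Then ${\cal C}_j$ reads the returned values and the output of ${\cal C}_{j-1}$.
\item ${\cal C}_J$ outputs the binary digits of $G(\by)+F\in[0,2F]$.
\end{enumerate}
We call this an {\em $\epsilon$-scheme} for $g^*$ if
$$
\int\max_{\by:\,||\by-\bx||_\infty\le2^{-m}}(G(\by)-g^*(\bx))^2\,d\mP_X(\bx)\le\epsilon^2.
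$$

\begin{assumption}\label{as:lookup}
For some $A$, $J$ and $\tau_1,\ldots,\tau_J$, the function $g^*$ has an $\epsilon$-scheme for every $0<\epsilon\le1/2$.
\end{assumption}

This is only an approximation condition, and we verify it for the usual classes in Section \ref{subsec:adaptive}. One round suffices for all of them except compositions.

\begin{theorem}\label{th:approx}
Let $\tau=\tau_1+\cdots+\tau_J>0$ and $L\ge L_0(A,J,\tau)$. If $g^*$ has an $\epsilon$-scheme with $\epsilon\le\epsilon_0$, there is a network with $L$ hidden layers of widths at most $\epsilon^{-\tau-1}$ such that
$$
||g_\Theta-g^*||\le C\epsilon,\qquad ||\Theta||_1\le\epsilon^{-\tau/D(L)}(\ln\epsilon^{-1})^C.
$$
The constants $\epsilon_0$ and $C$ depend only on $A$, $J$, the $\tau_j$, $L$, $d$ and $F$.
\end{theorem}

Theorem \ref{th:approx} also explains the power in (\ref{eq:lasso}). Let $\mP_X$ be uniform on $n$ points at mutual distances at least $n^{-3}$. Any labelling of them by signs has a $1/n$-scheme with $J=\tau_1=1$, whose keys are the nearby grid points. A wide network can therefore memorize the labels with norm $n^{1/D(L)}(\ln n)^C$. The penalty $\sqrt{\ln n/n}\,||\Theta||_1$ charges only $o(1)$ for this, and so does $||\Theta||_1^{\gamma'}/n$ for any $\gamma'<D(L)$.

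\section{Nonparametric regression}\label{sec:regression}
Let $Y_i=g^*(\bX_i)+\xi_i$, where $|g^*|\le F$ and $\mE(e^{t\xi_i}|\bX_i)\le e^{vt^2/2}$ for all $t$. We use the loss $\ell(y,t)=(y-t)^2/2$.

\subsection{Generalization error bound}
\begin{theorem}\label{th:main}
For every $L$ above an absolute constant and every $\mP_X$, the estimator (\ref{eq:lasso}) satisfies
\begin{equation}\label{eq:oracle}
\mE||\hg-g^*||^2\le C\inf_\Theta\left\{||g_\Theta-g^*||^2+\frac{||\Theta||_1^\gamma}{n}\right\}+Cn^{-1+1/\sqrt{\ln L}},
\end{equation}
where the infimum is over the same architecture and $C=C(L,d,F,v)$. If Assumption \ref{as:lookup} holds with $\tau=\tau_1+\cdots+\tau_J>0$ and $L\ge L_0(A,J,\tau)$, then
\begin{equation}\label{eq:rate}
\mE||\hg-g^*||^2\le C'\,n^{-\frac{2}{2+\tau}+\frac{2}{\sqrt{\ln L}}},
\end{equation}
where $C'$ depends in addition on $A$, $J$ and the $\tau_j$. Neither constant depends on the widths.
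\end{theorem}

Letting the depth grow removes the loss in the exponent.

\begin{corollary}\label{cor:main}
There is one sequence $L_n\to\infty$ such that, for all values of the parameters in Assumption \ref{as:lookup}, the estimator (\ref{eq:lasso}) with $L=L_n$ satisfies
$$
\mE||\hg-g^*||^2\le n^{-\frac2{2+\tau}+o(1)},\qquad\tau=\tau_1+\cdots+\tau_J\ge0,
$$
uniformly over the pairs $(g^*,\mP_X)$ with these parameters.
\end{corollary}

\subsection{Adaptive minimaxity}\label{subsec:adaptive}
Each class below is a ball of fixed radius, intersected with $\{|g^*|\le F\}$. In every scheme the inputs and coefficients are rounded to $C\ln\epsilon^{-1}$ digits and the output is truncated. For large $C$ the rounding contributes $O(\epsilon)$ to the error. Constant factors in $\epsilon$ are absorbed by $A$.

\subsubsection{Smooth and analytic functions}\label{subsubsec:smooth}
Let $g^*\in C^s$ with $s>0$. Suppose that for each $h \le 1$ the support of $\mP_X$ can be covered by $O(h^{-d_0})$ cubes of side $h$. This always holds with $d_0=d$. Take dyadic cubes of side $h\asymp\epsilon^{1/s}$. For every cube within distance $h$ of the support, store the Taylor coefficients of $g^*$ at a corner. The key is the cube containing $\by$, and ${\cal C}_1$ evaluates the Taylor polynomial. Thus $J=1$ and $\tau=d_0/s$.

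Corollary \ref{cor:main} gives the risk $n^{-2s/(2s+d_0)+o(1)}$, whose exponent is minimax (Nakada and Imaizumi, 2020). The estimator adapts to both the regularity and the intrinsic dimension.

If $g^*$ is analytic on a neighborhood of $[0,1]^d$, a bounded number of Taylor polynomials of degree $O(\ln\epsilon^{-1})$ suffices. Then $\tau=0$ and the risk is $n^{-1+o(1)}$.

\subsubsection{Besov classes}
Let $g^*\in B^s_{p,q}$ with $s/d>(1/p-1/2)_+$, and let $\mP_X$ have a bounded density. We use the spline approximation of Suzuki (2019, Lemma 2 and the proof of Proposition 1). It approximates $g^*$ within $O(N^{-s/d})$ in $L_2$ by $N$ tensor-product B-splines $M(2^k\bx-{\bf j})$ of fixed degree, with levels $k=O(\ln N)$ and coefficients of size $N^{O(1)}$.

Take $N\asymp\epsilon^{-d/s}$ and store the coefficients under the keys $(k,{\bf j})$. At each level $O(1)$ splines are nonzero at $\by$, so one round of $O(\ln N)$ queries suffices. Hence $\tau=d/s$ and the risk is $n^{-2s/(2s+d)+o(1)}$. This includes $p<2$, where linear estimators miss the minimax exponent (Donoho and Johnstone, 1998).

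\subsubsection{Piecewise smooth functions}
In the class of Imaizumi and Fukumizu (2022), $g^*$ coincides with a $C^s$ function on each of finitely many pieces. The pieces are determined by the signs of finitely many differences $x_i-f(\bx_{-i})$ with $f\in C^\beta$. Let $\mP_X$ have a bounded density.

In a single round, evaluate all the $C^s$ functions within $\epsilon$ and all the boundaries within $\epsilon^2$, as in Section \ref{subsubsec:smooth}. Comparisons then select the correct piece outside a set of probability $O(\epsilon^2)$. Hence $\tau=\max(d/s,2(d-1)/\beta)$, which gives the minimax exponent found in their paper.

\subsubsection{Composition structured functions}
Let $g^*=g_J\circ\cdots\circ g_1$, where each component of $g_j$ is a $C^{s_j}$ function of $t_j$ variables. Put $s_j^*=s_j\prod_{i>j}\min(s_i,1)$. By H\"older continuity, it suffices to evaluate each $g_j$ within $\epsilon^{s_j/s_j^*}$, truncating to the domain of the next map. This takes $J$ rounds with $\tau_j=t_j/s_j^*$. A linear or analytic layer has $\tau_j=0$.

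The minimax rate corresponds to $\max_j\tau_j$ (Schmidt-Hieber, 2020), while Corollary \ref{cor:main} gives $\sum_j\tau_j$. The two agree for additive, projection pursuit and multi-index models, but not in general. A change of activation closes this gap, and it also reduces $n^{o(1)}$ to a logarithmic factor.

\begin{theorem}\label{th:ramp}
Let $\sigma(z)=\min\{(z-1)_+,1\}$, $L=\lceil\ln n\rceil$ and $d_1,\ldots,d_L\ge n$. Replace the penalty in (\ref{eq:lasso}) by $n^{-1}(\ln n)^3||\Theta||_1^2$. Under Assumption \ref{as:lookup},
$$
\mE||\hg-g^*||^2\le Cn^{-\frac2{2+\tau}}(\ln n)^C,\qquad\tau=\max_j\tau_j,
$$
where $C$ depends only on $A$, $J$, the $\tau_j$, $d$, $F$ and $v$.
\end{theorem}

Table \ref{tab:rates} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Class & $\max_j\tau_j$ & Quadratic risk\\
\hline
H\"older $C^s$, intrinsic dimension $d_0$ & $d_0/s$ & $n^{-\frac{2s}{2s+d_0}}$\\
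analytic & $0$ & $n^{-1}$\\
Besov $B^s_{p,q}$ & $d/s$ & $n^{-\frac{2s}{2s+d}}$\\
piecewise smooth & $\max\big(\frac ds,\frac{2(d-1)}\beta\big)$ & $\max\big(n^{-\frac{2s}{2s+d}},n^{-\frac\beta{\beta+d-1}}\big)$\\
compositions & $\max_jt_j/s_j^*$ & $\max_jn^{-\frac{2s_j^*}{2s_j^*+t_j}}$\\
\hline
\end{tabular}
\caption{The tanh estimator attains the first four rates up to $n^{o(1)}$. The ramp estimator attains all five up to log-factors.}
\label{tab:rates}
\end{table}

\section{Classification}\label{sec:class}
Consider a fixed number $K\ge2$ of classes, with conditional probabilities $p_k^*$ and logits $g_k^*=\ln(p_k^*/p_K^*)$, where $|g_k^*|\le F$. Encode the label by the vector $y$ of indicators of the first $K-1$ classes. Use a network with $K-1$ outputs and the loss
$$
\ell(y,t)=\ln\Big(1+\sum_{k<K}e^{t_k}\Big)-y^Tt.
$$
Let $\widehat\eta$ choose the class with the largest fitted probability, and let ${\cal E}(\widehat\eta)$ be its expected misclassification error minus the Bayes error.

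\begin{theorem}\label{th:class}
Suppose that every $g_k^*$ satisfies Assumption \ref{as:lookup} with the same parameters. Then Theorems \ref{th:main} and \ref{th:ramp} and Corollary \ref{cor:main} hold for the vector of logits, with constants depending on $K$. Moreover,
$$
{\cal E}(\widehat\eta)\le n^{-\frac1{2+\tau}+o(1)},\qquad\tau=\sum_j\tau_j,
$$
for the tanh estimator with $L=L_n$, and
$$
{\cal E}(\widehat\eta)\le Cn^{-\frac1{2+\tau}}(\ln n)^C,\qquad\tau=\max_j\tau_j,
$$
for the ramp estimator.
\end{theorem}

For H\"older and Besov classes the resulting exponent $s/(2s+d)$ is minimax (Yang, 1999).

\section{Concluding remarks and further challenges}\label{sec:remarks}
\subsection{Scope of the results}
The tanh results are asymptotic. The depths required by our proofs are far beyond practical ones, and the loss in (\ref{eq:rate}) decreases very slowly with $L$. The dimension $d$ is fixed. All bounds concern global minimizers, and we say nothing about computing them.

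\subsection{Other activations and norms}
We use the fact that a neuron whose incoming weights have small $l_1$-norm receives a small input. This fails for unbounded activations such as ReLU. It also fails for weight decay, since in a wide network a row of small Euclidean norm can saturate its neuron. Our theorems make no claim about these cases.

\subsection{Compositions}
In our tanh construction each table entry must be amplified before it can address the next table. This is why the exponents $\tau_j$ add. We do not know whether the tanh estimator is minimax for general compositions.

\section*{Appendix}

\subsection*{Proof of the upper bound in Theorem \ref{th:entropy}}
Put $\Lambda=L+Q+2$, $\beta=\lceil\ln\Lambda\rceil\ge4$ and $\kappa=3/\ln3$, so that $D(\Lambda)=\Lambda/(\kappa\ln\Lambda)$. We take $B$ to be a large integer. Constants in $O(\cdot)$ may depend on $L$, $Q$ and $d$, but not on $B$ or the widths.

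\medskip\noindent
{\em Step 1. Heavy and light neurons.}
The {\em strength} of a hidden neuron is the $l_1$-norm of its incoming weights and bias. All inputs and activations lie in $[-1,1]$, so the strength bounds both the input and the output of the neuron. Delete neurons of strength zero. A neuron has {\em level} $m\ge1$ if its strength lies in $(B^{1-m},B^{2-m}]$. Fewer than $B^m$ neurons have level at most $m$.

Call a neuron {\em heavy} if $m<\beta$ and {\em light} otherwise. The {\em type} of a light neuron is the pair (layer, level). Collect the constant $1$, the coordinates of $\bx$ and the outputs of the heavy neurons in a vector $\bu$, padded with zeros to length $k=B^\beta$.

Now treat $\bu\in[-1,1]^k$ as a free variable. By induction over the layers, the output of a light neuron is a $1$-Lipschitz function of $\bu$ in the maximum norm. The input of a heavy neuron, or of the output node, is therefore a $B$-Lipschitz function $\Phi(\bu)$. It depends only on coordinates from earlier layers. We first cover the set of all possible $\Phi$.

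\medskip\noindent
{\em Step 2. Expansion in trees.}
Consider ordered rooted trees whose internal vertices are labelled by types. The internal children of a vertex must belong to the preceding layer. If an internal vertex $v$ has level $m_v$ and $r_v\ge1$ children, define
$$
c(T)=\sum_vr_v(m_v-2).
$$
There are $O(1)$ trees with $c(T)\le\Lambda$, and each has at most $\Lambda$ leaves.

Put $h_T=\bu$ when $T$ is a single leaf. If the root has subtrees $T_1,\ldots,T_r$, let
$$
h_T=(W^{(1)}h_{T_1})\odot\cdots\odot(W^{(r)}h_{T_r}).
$$
Here $\odot$ is the entrywise product. The matrix $W^{(i)}$ contains the weights leading to the neurons of the root type of $T$ from those of the root type of $T_i$, or from $\bu$ if $T_i$ is a leaf. If the root has level $m$, its rows have $l_1$-norm at most $B^{2-m}$. Hence $||h_T||_\infty\le B^{-c(T)}$.

Let $a_r$ be the Taylor coefficients of tanh at zero and $a_T=\prod_va_{r_v}$. The vector of outputs of the neurons of a given type equals
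$$
\sum_{c(T)\le\Lambda}a_Th_T+O(B^{-\Lambda})
$$
in the maximum norm, where the sum is over trees with that root type. We prove this by induction over the layers. Neurons of level above $\Lambda+2$ have outputs at most $B^{-\Lambda}$, so together they contribute at most $B^{-\Lambda}$ to the input $z$ of a light neuron. Since $|z|\le B^{-1}$, we have $\tanh z=\sum_{r=1}^\Lambda a_rz^r+O(B^{-\Lambda})$. Substitute the expansions from the preceding layer and multiply out. This gives $O(1)$ terms $a_Th_T$, and those with $c(T)>\Lambda$ go into the remainder.

Consequently,
\begin{equation}\label{eq:expansion}
\Phi(\bu)=w_0\cdot\bu+\sum_{0<c(T)\le\Lambda}a_T\,w_T\cdot h_T(\bu)+O(B^{1-\Lambda}),
\end{equation}
where $||w_0||_1\le B$ and $||w_T||_1\le B$.

\medskip\noindent
{\em Step 3. A minimal representation.}
Fix $T$ in (\ref{eq:expansion}). Giving each leaf its own argument turns $w_T\cdot h_T$ into a multilinear form $\cA$. Evaluation at basis vectors shows that its coefficients are bounded by $B$. We may suppose $\cA\ne0$.

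We represent $\cA$ in a tree tensor format (Hackbusch and K\"uhn, 2009; see Cohen {\em et al.}, 2016, for its use with networks). Each edge $e$ carries an index with $\rho_e$ values. Each leaf carries a $\rho_e\times k$ matrix, applied to its argument. Each internal vertex $v$ carries a tensor with one index per incident edge, and this tensor is required to be a sum of at most $B^{m_v}$ rank-one tensors. The form is obtained by multiplying and summing over all edge indices.

Such a representation exists. Put the identity at each leaf and, at $v$, the tensor
$$
\sum_j{\bf e}_j\otimes W^{(1)}_{j\cdot}\otimes\cdots\otimes W^{(r_v)}_{j\cdot},
$$
where $j$ runs over the neurons of the type of $v$. At the root replace the basis vector ${\bf e}_j$ by the scalar $(w_T)_j$.

Choose a representation that minimizes $\sum_e\rho_e$. Flatten the tensor at any vertex into a matrix whose rows are indexed by an incident edge $e$. These rows are linearly independent. Otherwise we could keep a maximal independent set of rows and absorb the matrix expressing the other rows into the neighbor across $e$. That would decrease $\rho_e$ without increasing the number of rank-one terms at either end.

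Write $\mu_e=\log_B\rho_e$. It follows that $\mu_e\le\beta$ on leaf edges and that, for an edge $e$ at an internal vertex $v$,
\begin{equation}\label{eq:ranks}
\mu_e\le m_v,\qquad\mu_e\le\sum_{e'\ni v,\ e'\ne e}\mu_{e'}.
\end{equation}
The tensor at $v$ can be parametrized either by its entries or by its rank-one factors. It therefore needs $O(B^{\pi_v})$ real parameters, where
$$
\pi_v=\min\Big(\sum_{e\ni v}\mu_e,\ 2m_v\Big).
$$
A leaf needs at most $B^{2\beta}$ parameters.

\medskip\noindent
{\em Step 4. Bounding $\pi_v$.}
Let $\phi(\mu)=\mu\max\{\ln(\mu/\beta),0\}$, with $\phi(0)=0$. This function is convex and nondecreasing. Hence $\mu_1+\cdots+\mu_q\ge\mu$ implies
\begin{equation}\label{eq:jensen}
\sum_{i=1}^q\phi(\mu_i)\ge q\phi(\mu/q)\ge\phi(\mu)-\mu\ln q.
\end{equation}
Delete an edge $e$ and let $S$ be either of the two components. We claim that
\begin{equation}\label{eq:claim}
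\sum_{w\in S}r_wm_w\ge\kappa\,\phi(\mu_e),
\end{equation}
where the sum is over internal vertices.

We use induction on the size of $S$. Let $w$ be the endpoint of $e$ in $S$. If $w$ is a leaf, then $\phi(\mu_e)=0$. Otherwise $w$ has $q\le r_w$ other edges. If $q=0$, then $\mu_e=0$ by (\ref{eq:ranks}). If $q\ge1$, the induction hypothesis, (\ref{eq:ranks}) and (\ref{eq:jensen}) bound the left side of (\ref{eq:claim}) from below by
$$
q\mu_e+\kappa\phi(\mu_e)-\kappa\mu_e\ln q.
$$
Every positive integer satisfies $q\ge\kappa\ln q$, with equality at $q=3$. This proves (\ref{eq:claim}).

Now let $v$ have $q\le r_v+1$ incident edges and $\pi_v>0$. Apply (\ref{eq:claim}) to the $q$ components of $T\setminus\{v\}$, and use (\ref{eq:jensen}) and $m_v\ge\pi_v/2$:
$$
\sum_wr_wm_w\ge\frac{q-1}2\,\pi_v+\kappa\pi_v\ln\frac{\pi_v}{q\beta}\ge\kappa\pi_v\ln\frac{\pi_v}{{\rm e}\beta}.
$$
The last inequality holds because $(q-1)/2-\kappa\ln q+\kappa$ is minimal at $q=2\kappa$ and is positive there. On the other hand, all $m_w\ge\beta$, so
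$$
\sum_wr_wm_w\le\frac\beta{\beta-2}\,c(T)\le\frac{\beta\Lambda}{\beta-2}.
$$
If $\pi_v\ge D(\Lambda)$, then $\ln(\pi_v/({\rm e}\beta))\ge\ln\Lambda-3\ln\ln\Lambda$ for large $\Lambda$. In all cases, therefore,
$$
\pi_v\le\pi^*:=\Big(1+C\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)D(\Lambda)
$$
with an absolute constant $C$. Also $2\beta\le\pi^*$ for large $\Lambda$.

\medskip\noindent
{\em Step 5. Counting.}
Round the at most $k^\Lambda$ coefficients of $\cA$ down to multiples of $(kB)^{-\Lambda}$. This changes $w_T\cdot h_T$ by at most $B^{-\Lambda}$ on the cube.

There are $B^{O(1)}$ choices of the $\rho_e$. For each choice, the coefficients are fixed polynomials of degree $O(1)$ in $P=O(B^{\pi^*})$ parameters. The rounded form is thus determined by the signs of $B^{O(1)}$ such polynomials. By Warren's theorem, $s$ polynomials of degree at most $t$ in $P$ variables have at most $(8{\rm e}ts)^P$ sign patterns (Goldberg and Jerrum, 1995). Treat the linear term in the same way. Then (\ref{eq:expansion}) shows that every $\Phi$ is within $\delta=O(B^{1-\Lambda})$ of a member of a fixed set ${\cal P}$ of polynomials with
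$$
\ln|{\cal P}|=O(B^{\pi^*}\ln B).
$$

Given a network, record the layer of each heavy neuron, and an approximating polynomial for each heavy neuron and for the output. There are at most $((L+1)|{\cal P}|)^k$ records. A record defines a function of $\bx$: compute the heavy outputs layer by layer with the recorded polynomials, setting the coordinates of $\bu$ from the current and later layers to zero.

By Step 1, the errors in successive layers satisfy $\delta_l\le\delta+B\delta_{l-1}$ with $\delta_0=0$. The output error is at most $2B^L\delta=O(B^{-Q-1})$. Therefore
$$
H(L,B,B^{-Q})=O(B^{\pi^*+\beta}\ln B).
$$
Enlarging $C_0$ absorbs $\beta$, the remaining factors and the restriction to integer $B$. \qed

\subsection*{Proofs of Theorem \ref{th:approx} and of the lower bound in Theorem \ref{th:entropy}}
Here $B\to\infty$ and all depths are fixed. A {\em module} is a stack of tanh layers with $l_1$-norm at most $B(\ln B)^{O(1)}$. An error is {\em negligible} if it is $O(B^{-Q})$ for every $Q$. Bits are represented by $\pm1$, up to negligible errors. A module is $B^{O(1)}$-Lipschitz, so modules can be concatenated as though their input bits were exact. Constants in bounds on norms and widths may depend on the depth. The constants $C$ in Lemmas \ref{lem:digits} and \ref{lem:table} are absolute.

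We use two elementary modules.

{\em Gates.} A threshold gate is implemented by multiplying its argument by $\ln^2B$ and applying tanh. We may assume that its threshold $c$ is at most its fan-in plus one in absolute value. In particular, bits can be copied from layer to layer.

{\em Amplifier.} Suppose $|z|\ge cB^{-E}$. Apply tanh to $z$, followed by $\lceil E\rceil+2$ layers $y\mapsto\tanh(By)$. Since $|\tanh y|\ge\min(|y|,1)/2$, the magnitude reaches $1/2$ before the last layer. The result is ${\rm sign}(z)$, at depth at most $E+4$.

\begin{lemma}\label{lem:digits}
Let $E\ge1$ and $m\le E\log_2B$. A module of depth at most $CE$ and width at most $B$ returns the first $m$ binary digits of every $t\in[0,1]$ with ${\rm dist}(t,2^{-m}\mathbb Z)\ge B^{-E}$.
\end{lemma}

\begin{proof}
Let $b$ be the largest power of two not exceeding $B^{1/9}$. Suppose that $f$ is supported in $[-2,2]$ and $||f^{(j)}||_\infty\le C_jb^{2j}$ for all $j\ge0$. We first approximate $f$ by one hidden layer.

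Given $Q$, solve the Vandermonde system $\sum_{i=1}^Qc_i=1$ and $\sum_{i=1}^Qc_ii^{-2j}=0$ for $1\le j<Q$. Put $\psi(t)=\frac12\sum_ic_i\tanh(it)$. The kernel $\psi'$ has integral one and vanishing moments of orders $1,\ldots,2Q-1$. Integration by parts and Taylor's formula give
$$
\int f'(s)\psi(b^3(t-s))\,ds=f(t)+O(b^{-2Q})
$$
uniformly on $\mathbb R$. The integrand has compact support and its $j$-th derivative in $s$ is $O(b^{2+3j})$. By the Euler--Maclaurin formula, the Riemann sum with step $b^{-4}$ has error $O(b^{2-j})$ for every $j$.

Thus $f$ is approximated within $O(b^{-Q})$ by $O(b^4)$ neurons, with inner weights and biases $O(b^3)$ and outer weights of total size $O(b^2)$. When two such blocks are composed, the connecting matrix has $l_1$-norm $O(b^9)=O(B)$.

The $j$-th digit of $t$ is determined by the sign of
\begin{equation}\label{eq:cheb}
\sin(2^j\pi t)={\sf T}_{2^j}\big(\cos(\pi(t-2^{-j-1}))\big),
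\end{equation}
where ${\sf T}_r$ is the Chebyshev polynomial. For $j\le m$, ${\sf T}_{2^j}$ is a composition of $\lceil m/\log_2b\rceil\le CE$ polynomials ${\sf T}_r$ with $r\le b$. Each of them is bounded by an absolute constant on $[-1-b^{-2},1+b^{-2}]$. By Markov's inequality and a smooth cutoff, it agrees on $[-1,1]$ with a function $f$ as above. So does the initial cosine.

These functions are $O(b^2)$-Lipschitz. For $Q$ large enough, the composed blocks therefore compute (\ref{eq:cheb}) within $B^{-E}/2$. Finally, $|\sin(2^j\pi t)|\ge{\rm dist}(t,2^{-m}\mathbb Z)\ge B^{-E}$, so the amplifier returns the digit. Run the $m=O(\ln B)$ copies in parallel.
\end{proof}

\begin{lemma}\label{lem:table}
Let $E\ge1$. For any table of at most $B^E$ bits, a module of depth at most $3E\log_3E+CE$ and width $O(B^E)$ returns the entry at a given binary address.
\end{lemma}

\begin{proof}
We use a finite-difference product gate, as in Lin {\em et al.} (2017):
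$$
\Psi(x,y,z)=\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'\tanh(x+\alpha y+\alpha'z).
$$
It vanishes exactly whenever one argument is zero, and
$$
\Psi(x,x,x)=\tanh3x-3\tanh x=-8x^3+O(x^5).
$$

Let $k=\lceil\log_3E\rceil$. Let $M_0$ be the smallest power of two with $M_0\ge B^{E/3^k}$, and put $M_j=M_0^{3^j}$. Then $M_0\le2B$ and $M_k\asymp B^E$. Split the address into $3^k$ digits in base $M_0$. One layer of $O(B)$ gates gives the $0$--$1$ indicator vector of each digit, as an affine function of the gate outputs. Set $s_0=1$.

After stage $j-1$ we have $3^{k-j+1}$ vectors of length $M_{j-1}$. Each is $s_{j-1}$ times the indicator vector of a block of digits. At stage $j$, group the vectors in triples $(x,y,z)$ and compute
$$
\Psi(x_{i_1}/M_j,\ y_{i_2}/M_j,\ z_{i_3}/M_j)
$$
for all $M_j$ triples of indices. The result is $s_j$ times the indicator vector of the merged block, where $|s_j|\asymp(|s_{j-1}|/M_j)^3$. The stage is one layer of $O(M_j)$ neurons, each with $O(1)$ incoming parameters of size $O(1/M_j)$. Its norm is $O(1)$.

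Induction gives $|s_j|\asymp M_j^{-3j}$. Sum the last vector with weights $\pm1/M_k$, choosing the signs so that the sum has the sign of the addressed entry. Its magnitude is of order $B^{-(3k+1)E}$, and the amplifier recovers the bit. The total depth is at most $(3k+1)E+k+5$.
\end{proof}

Write $D=D(L)$. For any fixed $C'$,
\begin{equation}\label{eq:depth}
3D\log_3D+C'D=L-D\big(3\log_3(3\log_3L)-C'\big)\le L
\end{equation}
once $L$ is large enough in terms of $C'$. Thus all work of depth $O(D)$ fits in alongside the table. Unused layers copy the final bits.

\medskip\noindent
{\em The lower bound in Theorem \ref{th:entropy}.}
Let $m=\lfloor D\log_2B\rfloor$. Apply Lemma \ref{lem:digits} to $x_1$ with $E=D+1$, and then Lemma \ref{lem:table} with $E=D$. By (\ref{eq:depth}), networks with $L$ hidden layers and norm $B(\ln B)^{O(1)}$ realize, up to negligible errors, all sign patterns at the midpoints of the $2^m$ dyadic intervals. A ball of radius $1/2$ contains at most one of these functions, so the entropy is at least $2^m\ln2$. Replacing $B$ by $B/(\ln B)^{O(1)}$ proves the bound. \qed

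\medskip\noindent
{\em Proof of Theorem \ref{th:approx}.}
Put $B=\epsilon^{-\tau/D}$, so that $R=(\ln B)^{O(1)}$.

We first digitize the input. For $\zeta\in[0,1)$ let $t_i=(x_i+2^{-m}\zeta)/2$. The first $m+1$ digits of $t_i$ encode $y_i=2^{-m}\lfloor2^mx_i+\zeta\rfloor$, and $|y_i-x_i|\le2^{-m}$. Averaging over $\zeta$ shows that, for some $\zeta$,
$$
{\rm dist}(t_i,2^{-m-1}\mathbb Z)\ge2^{-m-1}\epsilon^2\ge\epsilon^{A+3},\qquad i=1,\ldots,d,
$$
outside a set of $\mP_X$-measure at most $2d\epsilon^2$. Off this set, Lemma \ref{lem:digits} with $E=1+(A+3)D/\tau$ returns $\by$.

Next we reduce a dictionary with $N$ entries to tables by universal hashing (Carter and Wegman, 1979). Take $\lfloor\log_2N\rfloor+1$ independent uniformly random linear maps over $\mathbb F_2$ from keys to $\lceil\log_22N\rceil$ bits. Under each map, a given stored key collides with another one with probability at most $1/2$. So the maps can be chosen in such a way that every stored key is collision-free under at least one of them.

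For each map, store its collision-free keys and their values at their addresses, with zeros elsewhere. To answer a query, read one record per map and take the bitwise OR of the values whose keys match. This uses threshold circuits of constant depth and size $(\ln B)^{O(1)}$, and $(\ln B)^{O(1)}$ parallel reads from tables of at most $4N$ bits.

In round $j$ these tables have at most $B^{E_j}$ bits, where $E_j=1+D\tau_j/\tau$. Read them by Lemma \ref{lem:table} and implement the circuits gate by gate. Since $\sum_jE_j=D+J$, the total depth is at most
$$
3(D+J)\log_3(D+1)+CD\le3D\log_3D+C'D,
$$
where $C$ and $C'$ depend only on $A$, $J$ and $\tau$. By (\ref{eq:depth}) this is at most $L$.

The output layer converts the final bits to $G(\by)$, with negligible error and with weights of total size $O(F)$. On the exceptional set the error is at most $2F$, so $||g_\Theta-g^*||\le C\epsilon$. The norm is $B(\ln B)^{O(1)}$. The widths are at most $B^{D+1}(\ln B)^{O(1)}$, which is below $\epsilon^{-\tau-1}$ when $D\ge2\tau$ and $\epsilon$ is small. \qed

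\subsection*{Proofs of Theorems \ref{th:main}--\ref{th:class} and Corollary \ref{cor:main}}
We treat both losses together by the complexity regularization argument of Barron (1991). Let $H(B)$ be the sup-norm entropy at precision $1/n$ of the networks under consideration with $||\Theta||_1\le B$.

\begin{lemma}\label{lem:erm}
There are $\eta,C>0$, depending only on $F$, $v$ and $K$, with the following property. Let $\widehat\Theta$ minimize the empirical risk plus $\lambda||\Theta||_1^\gamma$, where $\gamma\ge2$ and $\lambda\ge1/n$. Suppose that $1\le B_0\le n$ and
\begin{equation}\label{eq:dominate}
H(B)+\log_2B+1\le\eta n\lambda(B/2)^\gamma,\qquad B_0\le B\le2n.
\end{equation}
Then, for every $\Theta$,
$$
\mE||\hg-g^*||^2\le C\big(||g_\Theta-g^*||^2+\lambda||\Theta||_1^\gamma+\lambda B_0^\gamma\big).
$$
\end{lemma}

\begin{proof}
For $g$ with coordinates in $[-F,F]$, put $\Delta=g-g^*$ and
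$$
Z(g)=\sum_i\{\ell(Y_i,g(\bX_i))-\ell(Y_i,g^*(\bX_i))\}.
$$
The $i$-th summand is $b(\bX_i)-\xi_i^T\Delta(\bX_i)$, where $\xi_i=Y_i-\mE(Y_i|\bX_i)$ and $c_1|\Delta|^2\le b\le C|\Delta|^2$ by Taylor's formula. In classification $\xi_i$ is sub-Gaussian with $v=2$. Take $\eta=c_1/v$. Then
$$
\mE\big(e^{-\eta(b-\xi_i^T\Delta)}\,\big|\,\bX_i\big)\le e^{-\eta c_1|\Delta|^2/2}\le1-c_2|\Delta|^2,
$$
because $\Delta$ is bounded. Hence $\mE\exp\{c_2n||\Delta||^2-\eta Z(g)\}\le1$.

For $B_j=2^jB_0\le2n$, $j\ge0$, let ${\cal N}_j$ be a minimal $1/n$-net of the ball of radius $B_j$, truncated to $[-F,F]$. Define
$$
U=\max_j\max_{g\in{\cal N}_j}\big\{c_2n||g-g^*||^2-\eta Z(g)-H(B_j)-j-1\big\}.
$$
Then $\mE U_+\le\mE e^U\le1$.

If $||\widehat\Theta||_1\le n$, take the smallest $j$ with $||\widehat\Theta||_1\le B_j$. It satisfies $B_j/2\le\max(||\widehat\Theta||_1,B_0)$. Passing from $\hg$ to the nearest element of ${\cal N}_j$ changes the expression in braces by at most $V=C(1+n^{-1}\sum_i|Y_i|)$. By (\ref{eq:dominate}) and the minimality of $\widehat\Theta$,
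\begin{align*}
c_2n||\hg-g^*||^2&\le U+V+\eta\big\{Z(\hg)+n\lambda||\widehat\Theta||_1^\gamma+n\lambda B_0^\gamma\big\}\\
&\le U_++V+\eta\big\{Z(g_\Theta)_++n\lambda||\Theta||_1^\gamma+n\lambda B_0^\gamma\big\}.
\end{align*}
Here $\mE V\le C$, and $\mE Z(g_\Theta)_+\le C(n||g_\Theta-g^*||^2+1)$ by the Cauchy--Schwarz inequality.

Finally, comparison with $\Theta=0$ gives $\lambda\mE||\widehat\Theta||_1^\gamma\le C$. The event $||\widehat\Theta||_1>n$ therefore has probability at most $C/n$, and it contributes at most $C/n$ to the risk.
\end{proof}

\noindent
{\em Proof of Theorem \ref{th:main}.}
Take $Q=\lceil L/\sqrt{\ln L}\rceil$ and $B_0=n^{1/Q}$. Then $B^{-Q}\le1/n$ for $B\ge B_0$. Since $D(L+Q)\le(1+Q/L)D(L)$, the upper exponent in Theorem \ref{th:entropy} is at most $\gamma-1$ for large $L$. Thus $H(B)\le B^{\gamma-1}$ for $B\ge B_0$ and large $n$, and (\ref{eq:dominate}) holds with $\lambda=1/n$. Also $\gamma/Q\le1/\sqrt{\ln L}$. Lemma \ref{lem:erm} gives (\ref{eq:oracle}). Small $n$ are absorbed by the constant, since the risk is bounded.

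For (\ref{eq:rate}), apply Theorem \ref{th:approx} with $\epsilon=n^{-1/(2+\tau)}$. The network has widths at most $n$, so it embeds in our architecture by adding zero weights. Its penalty is at most
$$
n^{-\frac2{2+\tau}+\frac\tau{2+\tau}\cdot\frac2{\sqrt{\ln L}}}(\ln n)^C,
$$
and the logarithm is absorbed because $\tau/(2+\tau)<1$. \qed

\medskip\noindent
{\em Proof of Corollary \ref{cor:main}.}
Enumerate the tuples with integer $d,F,v,A,J$ and positive rational $\tau_j$. Let $C^*(L)$ be the largest constant in (\ref{eq:rate}) among those of the first $L$ tuples to which (\ref{eq:rate}) applies at depth $L$, with $C^*(L)=0$ if there are none. For large $n$, let $L_n$ be the largest $L\le n$ with $C^*(L)\le\ln n$. Then $L_n\to\infty$, and the claim follows for each tuple. Assumption \ref{as:lookup} is preserved when the $\tau_j$ increase, so the general case follows by approximation from above. \qed

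\medskip\noindent
{\em Proof of Theorem \ref{th:ramp}.}
A neuron of strength at most one now outputs zero identically. If $||\Theta||_1\le B$, fewer than $B$ hidden neurons remain. They can be assigned to layers in at most $(L+1)^B$ ways, and the remaining network has $O(B^2)$ parameters. Rounding these toward zero with step $\delta$ changes the output by at most $(L+1)(B+d+1)B^L\delta$. Hence $H(B)\le CB^2\ln^2n$ for $1\le B\le2n$. For large $n$, Lemma \ref{lem:erm} applies with $\gamma=2$, $\lambda=(\ln n)^3/n$ and $B_0=1$.

It remains to implement the scheme for $\epsilon=n^{-1/(2+\tau)}$ with norm and widths at most $\epsilon^{-\tau/2}(\ln n)^C$. We follow the proof of Theorem \ref{th:approx} with different modules. Write $[z]=\sigma(1+z)$, which truncates $z$ to $[0,1]$. Let $b\asymp\ln n$ be a power of two.

{\em Gates and amplifier.} Threshold gates are now exact. Iterating $y\mapsto2[(1+by)/2]-1$ returns the sign of any signal of size at least $n^{-C}$ in $O(\ln n/\ln\ln n)$ layers.

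{\em Digits.} Use the zigzag maps $Z_r(t)=\sum_{i=0}^{r-1}(-1)^i[rt-i]$ (Telgarsky, 2016). On $[0,1]$ they satisfy $\cos(\pi Z_r(t))=\cos(r\pi t)$ and $Z_r\circ Z_{r'}=Z_{rr'}$. Therefore $1/2-Z_{2^j}(|t-2^{-j-1}|)$ has the sign of $\sin(2^j\pi t)$ and at least $1/\pi$ times its magnitude. Composing maps with $r\le b$ and amplifying gives all the digits at depth $O(\ln n/\ln\ln n)$ and norm $(\ln n)^C$.

{\em Tables.} We use a two-level table, as in memorization constructions (Yun {\em et al.}, 2019). Pad the table to an $M\times M$ array $(t_{ij})$ of zeros and ones, where $M\le C\sqrt{R\epsilon^{-\tau}}$ is a power of two. A layer of $2M$ gates gives the indicator vectors $e$ and $e'$ of the requested row and column. Then
$$
\sum_{j=1}^M\Big[\frac1M\sum_{i=1}^Mt_{ij}e_i+e_j'-1\Big]
$$
equals the requested entry divided by $M$. Subtract $1/(2M)$ and amplify. The norm is at most $M(\ln n)^C$.

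The total depth is $o(\ln n)$, so the construction fits in $L$ layers for large $n$. Copying the final bits costs $(\ln n)^C$. Lemma \ref{lem:erm} now bounds the risk by $C\epsilon^2+C\epsilon^{-\tau}(\ln n)^C/n$. \qed

\medskip\noindent
{\em Proof of Theorem \ref{th:class}.}
Each output of a network with norm at most $B$ is itself such a network, so the entropy bounds are multiplied by at most $K-1$. The approximating networks for the logits are placed side by side, and their norms and widths add. The preceding proofs apply, with $K$ added to the enumeration in Corollary \ref{cor:main}. The conditional excess error at $\bx$ is at most $2\max_k|\widehat p_k(\bx)-p_k^*(\bx)|$, and the softmax map is Lipschitz. Hence ${\cal E}(\widehat\eta)\le C(\mE||\hg-g^*||^2)^{1/2}$. \qed

\begin{thebibliography}{99}\small
\bibitem{a} Abramovich, F. (2023). Statistical learning by sparse deep neural networks. arXiv preprint.
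\bibitem{b} Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In {\em Nonparametric Functional Estimation and Related Topics}, Kluwer.
\bibitem{c} Bartlett, P.L. (1998). The sample complexity of pattern classification with neural networks. {\em IEEE Trans. Inform. Theory} {\bf 44}.
\bibitem{d} Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. {\em Ann. Statist.} {\bf 47}.
\bibitem{e} Carter, J.L. and Wegman, M.N. (1979). Universal classes of hash functions. {\em J. Comput. System Sci.} {\bf 18}.
\bibitem{f} Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. {\em J. Mach. Learn. Res.} {\bf 26}.
\bibitem{g} Cohen, N., Sharir, O. and Shashua, A. (2016). On the expressive power of deep learning: a tensor analysis. {\em COLT}.
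\bibitem{h} Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. {\em Ann. Statist.} {\bf 26}.
\bibitem{i} Drews, S. and Kohler, M. (2024). On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. {\em Ann. Inst. Statist. Math.} {\bf 76}.
\bibitem{j} Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\em Machine Learning} {\bf 18}.
\bibitem{k} Golowich, N., Rakhlin, A. and Shamir, O. (2020). Size-independent sample complexity of neural networks. {\em Inf. Inference} {\bf 9}.
\bibitem{l} Hackbusch, W. and K\"uhn, S. (2009). A new scheme for the tensor representation. {\em J. Fourier Anal. Appl.} {\bf 15}.
\bibitem{m} Hesse, W., Allender, E. and Barrington, D.A.M. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. {\em J. Comput. System Sci.} {\bf 65}.
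\bibitem{n} Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. {\em J. Mach. Learn. Res.} {\bf 23}.
\bibitem{o} Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. {\em Appl. Comput. Harmon. Anal.} {\bf 65}.
\bibitem{p} Lin, H.W., Tegmark, M. and Rolnick, D. (2017). Why does deep and cheap learning work so well? {\em J. Stat. Phys.} {\bf 168}.
\bibitem{q} Liu, Y., Wang, Z., Wu, L. and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.
\bibitem{r} Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\bibitem{s} Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. {\em J. Mach. Learn. Res.} {\bf 21}.
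\bibitem{t} Nakhleh, J. and Nowak, R.D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{u} Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. {\em Neural Comput.} {\bf 34}.
\bibitem{v} Parhi, R. and Nowak, R.D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. {\em IEEE Trans. Inform. Theory} {\bf 69}.
\bibitem{w} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\em Ann. Statist.} {\bf 48}.
\bibitem{x} Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. {\em ICLR}.
\bibitem{y} Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. {\em Neural Networks} {\bf 142}.
\bibitem{z} Telgarsky, M. (2016). Benefits of depth in neural networks. {\em COLT}.
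\bibitem{aa} Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. {\em IEEE Trans. Inform. Theory} {\bf 45}.
\bibitem{ab} Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. {\em J. Mach. Learn. Res.} {\bf 25}.
\bibitem{ac} Yao, A.C. (1981). Should tables be sorted? {\em J. ACM} {\bf 28}.
\bibitem{ad} Yun, C., Sra, S. and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers. {\em NeurIPS}.
\bibitem{ae} Zhang, K. and Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? {\em ICLR}.
\end{thebibliography}

\end{document}
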